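\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
\Large\bf Minimax price of an unknown data transformation for high-dimension, strongly spiked eigenvalue models
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study classification of non-Gaussian data whose covariance matrix has strongly spiked eigenvalues. Let $t$ be the signal-to-noise ratio left after the spikes are removed. With known eigenvectors, the classifier of Aoshima and Yata has limiting error $\Phi(-t)$ under a fourth moment condition and $O(t^{-2})$ without it. We show that no classifier keeps either bound uniformly when the eigenvectors are unknown. Under the moment condition, we find the limit of the minimax error. It equals $\Phi(-t)$ if and only if $t\le1$, and it is asymptotic to $(\kappa-1)(\log t)^2/(4t^4)$ for large $t$, where $\kappa$ bounds the fourth moments. Without the condition, we find the minimax error in finite samples up to universal constants. It can be as large as $t^{-2/3}$. Finally, we describe populations that force these errors.
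\end{abstract}

\section{Introduction}

In high-dimension, low-sample-size (HDLSS) data, a few principal components often carry much of the noise, and one would like to remove them before classifying. Let $\pi_1$ and $\pi_2$ be distributions on $\R^p$ with unknown means $\mu_i$ and covariance matrices $\Sigma_i$. We observe independent samples $x_{i1},\dots,x_{in}$ from $\pi_i$, $i=1,2$, where $n\ge3$. A classifier, possibly randomized, assigns a further independent observation $x_0$ to one population. Let $e(i)$ be its probability of error when $x_0\sim\pi_i$, and let $\bar e=\{e(1)+e(2)\}/2$. We give the label $y=1$ to $\pi_1$ and $y=-1$ to $\pi_2$.

Put $\mu=\mu_1-\mu_2$ and $\Sigma=(\Sigma_1+\Sigma_2)/2$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $h_1,\dots,h_p$. In the strongly spiked eigenvalue (SSE) model of Aoshima and Yata (2018), $\lambda_1^2/\tr(\Sigma^2)$ stays away from zero. Aoshima and Yata (2019) proposed to transform such data by the projection
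\[
A=I_p-\sum_{r=1}^kh_rh_r^T
\]
and then to apply a distance-based rule. Write $\mu_A=A\mu$, $\Sigma_A=A\Sigma A$ and
\[
\Delta_A=\|\mu_A\|^2,\qquad \Psi=\tr(\Sigma_A^2),\qquad \delta=(2\Psi/n)^{1/2},\qquad t=\Delta_A/(2\delta).
\]
They showed that the error is governed by $t$ when $A$ is known. They also estimated the transformation, under additional conditions on the size of the spikes and on their alignment with the means. We ask how far such conditions can be removed, by any classifier.

Hall and Pham (2010) gave optimality properties of the centroid rule. Minsker et al.\ (2021) gave minimax bounds for Gaussian mixtures, measuring the signal against $\lambda_1$. Chang et al.\ (2021), Ishii et al.\ (2022) and Kim et al.\ (2022) constructed consistent classifiers under strong spikes. Nakayama (2026) studied support vector machines for such data and showed that projection-based procedures can fail for fixed $n$. The lower bounds closest to ours are those of Bing and Wegkamp (2023), who obtained minimax rates, up to logarithms, for the excess risk in a model with Gaussian latent factors. Wang et al.\ (2017) pointed out, in multiple testing, the inflation of variance caused by factors correlated with the label. The same inflation drives Section 3. To our knowledge, no earlier work gives the minimax error under the moment conditions of the SSE literature. The answers differ sharply from the Gaussian one. For fixed $k$, when $n\to\infty$, $p/n\to\infty$ and $\mu_A^T\Sigma_A\mu_A=o(\delta^2)$, the worst-case errors for large $t$ are as follows.
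\begin{center}
\begin{tabular}{lcc}
\hline
 & $A$ known & $A$ unknown\\
 & (Aoshima and Yata, 2019) & (minimax, this paper)\\
\hline
Fourth moment condition & $\Phi(-t)$ & $\sim(\kappa-1)(\log t)^2/(4t^4)$\\
Second moments only & $O(t^{-2})$ & $\asymp t^{-2/3}$\\
\hline
\end{tabular}
\end{center}
Here $\Phi$ is the standard normal distribution function, and $\varphi$ will denote its density.

The rest of the paper is arranged as follows. In Section 2, we recall the known results. In Section 3, we give the limiting minimax error under the fourth moment condition. In Section 4, we give the minimax rate under second moments. In Section 5, we describe the populations behind the lower bounds. All proofs are in Section 6.

\section{Distance-based classifier by data transformation}

In this section and the next, $\Sigma_1=\Sigma_2$. Write an observation from $\pi_i$ as $\mu_i+\sum_r\lambda_r^{1/2}z_{(r)}h_r$, where the scores $z_{(r)}$ are uncorrelated with mean 0 and variance 1. Their law may depend on $i$. The fourth moment condition, with a constant $\kappa\ge3$, is:
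\begin{description}
\item[(A-i)] $E(z_{(r)}^4)\le\kappa$, $E(z_{(r)}^2z_{(s)}^2)=1$ and $E(z_{(r)}z_{(s)}z_{(u)})=E(z_{(r)}z_{(s)}z_{(u)}z_{(v)})=0$ whenever $r\notin\{s,u,v\}$.
\end{description}
The eigenvalue model of Aoshima and Yata (2019) is:
\begin{description}
\item[(M-i)] $k$ is fixed, $\liminf\lambda_r/\lambda_{r+1}>1$ for $r<k$, $\liminf\lambda_k^2/\Psi>0$ and $\lambda_{k+1}^2/\Psi\to0$.
\end{description}
Define
\begin{equation}\label{par}
\gamma=\frac{\Psi}{n\Delta_A^2}=\frac1{8t^2},\qquad
\varepsilon=\frac{\mu_A^T\Sigma_A\mu_A}{\Delta_A^2},\qquad
\omega=\frac{\|(I_p-A)\mu\|^2+\tr\{(I_p-A)\Sigma\}/n}{\Delta_A},
\end{equation}
and let $D=\sum_{r\le k}(h_r^T\mu)^2/(4\lambda_r)$. The \emph{oracle} is the bias-corrected nearest-mean rule applied to $Ax_{ij}$ and $Ax_0$. Its estimated version is called T-DBDA. In our setting the known results read as follows.

\begin{theorem}[Aoshima and Yata, 2019]\label{old}
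Assume (M-i) and let $n,p\to\infty$.
\begin{enumerate}
\item[(a)] The oracle has $\bar e=O(\varepsilon+\gamma)$.
\item[(b)] Under (A-i) and $\mu_A^T\Sigma_A\mu_A=o(\delta^2)$, the oracle has $\bar e=\Phi(-t)+o(1)$.
\item[(c)] Statement (b) holds for T-DBDA if in addition, for $i=1,2$,
\begin{gather}
\sum_{r\le k}(h_r^T\mu_i)^2/\lambda_r=O(1/n),\label{align}\\
\lambda_1=O(n\lambda_k),\quad\lambda_1=o(n\delta),\quad
\mu_i^T\Sigma_A\mu_i=O(\lambda_k^2),\quad\mu_i^T\Sigma_A\mu_i=o(n\delta^2).\label{size}
\end{gather}
\end{enumerate}
\end{theorem}

Conditions (\ref{align}) and (\ref{size}) are their (C-vii) and (C-ix). For consistency of T-DBDA they use (C-viii), which includes $\lambda_1/(n\Delta_A)\to0$. Note that (\ref{align}) gives $D=O(1/n)$, and together with (C-viii) it gives $\omega\to0$. We shall see that $D$ and $\omega$ limit every classifier.

\section{Minimax error under the fourth moment condition}

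In this section, we fix $k\ge1$, $\kappa\ge3$, $c_0\in(0,1]$, $t>0$ and $D_0\in[0,\infty]$. Let $n\to\infty$ and $p/n\to\infty$, and take $\eta_n\to0$ with $\eta_n(p/n)^{1/2}\to\infty$. Let $\mathcal A_n$ be the set of pairs $(\pi_1,\pi_2)$ satisfying the following uniform version of the assumptions of Theorem \ref{old}(b):
\begin{description}
\item[(B-i)] $\Sigma_1=\Sigma_2$ and (A-i) holds;
\item[(B-ii)] $\lambda_k^2\ge c_0\Psi>0$ and $\lambda_{k+1}^2\le\eta_n\Psi$;
\item[(B-iii)] $\Delta_A=2t\delta$, $\mu_A^T\Sigma_A\mu_A\le\eta_n\delta^2$ and $D\le D_0$.
\end{description}

\subsection{Limit of the minimax error}

Let $F=(F_1,F_{-1})$ be a pair of laws on $\R$ with mean 0, variance 1 and fourth moment at most $\kappa$. Let $y$ be a fair sign, let $z\sim F_y$ given $y$, and let $G\sim N(0,1)$ be independent of both. Denote by $B(s,D,F)$ the Bayes error for predicting $y$ from
\begin{equation}\label{lim}
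f=yD^{1/2}+z\qquad\mbox{and}\qquad g=ys+G.
\end{equation}
Define
\[
R(t,D_0)=\sup B\big(t(1+D)^{-1/2},D,F\big),
\]
where the supremum is over all such $F$ and all finite $D\in[0,D_0]$.

We use the following classifier. Set aside $\lceil n^{1/2}\rceil$ observations from each class. From the rest, compute the difference of the sample means and the first $k$ eigenvectors of the pooled within-class sample covariance matrix. Let $\mathcal V$ be their span. Consider all unions of at most $\log n$ sets of the form
\begin{equation}\label{rule1}
\{x:\ w_1^Tx\in I_1,\ w_2^Tx\in I_2\},\qquad w_1,w_2\in\mathcal V,\quad I_1,I_2\mbox{ intervals}.
\end{equation}
As the region for $\pi_1$, take a union with the fewest errors on the observations set aside.

\begin{theorem}\label{limit}
It holds that
\[
\lim_{n\to\infty}\ \inf\ \sup_{\mathcal A_n}\bar e=R(t,D_0),
\]
where the infimum is over all classifiers. The classifier (\ref{rule1}), which depends only on $k$, attains the limit. It has $\limsup\bar e\le\Phi(-t)$ along every sequence in $\mathcal A_n$ with $D\to0$.
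\end{theorem}

\subsection{Comparison with the oracle}

A mean difference along the spikes has two effects in (\ref{lim}). It makes $f$ informative, and it reduces the remaining signal by the factor $(1+D)^{-1/2}$. The next result decides which effect prevails.

\begin{theorem}\label{curve}
\begin{enumerate}
\item[(a)] If $t\le1$ or $D_0=0$, then $R(t,D_0)=\Phi(-t)$.
\item[(b)] If $t>1$ and $D_0>0$, then $R(t,D_0)>\Phi(-t)$.
\item[(c)] As $t\to\infty$,
\[
R(t,\infty)=\{1+o(1)\}\,\frac{\kappa-1}{4}\,\frac{(\log t)^2}{t^4}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $t$, a suitable classifier thus matches the oracle without (\ref{size}), and with (\ref{align}) weakened to $D\to0$. If the error of the oracle is at least $\Phi(-1)\approx0.159$, no condition on $D$ is needed. If it is smaller, no fixed positive bound on $D$ suffices. The populations showing this satisfy every assumption of Theorem \ref{old}(c) except (\ref{align}).
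\end{remark}

\begin{remark}\label{gauss}
For Gaussian $F$ the Bayes error is $\Phi[-\{D+t^2/(1+D)\}^{1/2}]$. For $t>1$ its maximum over $D$ is $\Phi\{-(2t-1)^{1/2}\}$, which is exponentially small. The polynomial decay in (c) is therefore a non-Gaussian effect. It occurs even for $\kappa=3$.
\end{remark}

\section{Minimax error under second moments}

In this section, we drop (A-i), (M-i) and $\Sigma_1=\Sigma_2$. We let $A$ be any orthogonal projection with $\dim\ker A\le k$ and $\Delta_A>0$, and define $\gamma$, $\varepsilon$ and $\omega$ by (\ref{par}). By Chebyshev's inequality, the oracle still has $\bar e=O(\varepsilon+\gamma)$. Below, $c$ and $C$ denote positive universal constants.

\subsection{Lower bound}

Let $\mathcal B$ be the set of pairs $(\pi_1,\pi_2)$ for which some such $A$ has $\gamma\le\gamma_0$, $\varepsilon\le\varepsilon_0$ and $\omega\le\omega_0$. We assume:
\begin{description}
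\item[(B-iv)] $1\le k\le n$, $\ 1/n\le\gamma_0\le1$, $\ 0<\varepsilon_0\le1$, $\ k/n\le\omega_0\le\infty$ and $p-1\ge\max\{k,16n\gamma_0/\varepsilon_0^2\}$.
\end{description}

\begin{theorem}\label{lower}
Assume (B-iv). Every classifier satisfies
\[
\sup_{\mathcal B}\bar e\ge c\Big\{\varepsilon_0+\gamma_0+\frac kn+\min(\omega_0,1)^{2/3}\gamma_0^{1/3}\Big\}.
\]
The second and fourth terms are forced by pairs in which $\Sigma_1=\Sigma_2$ is a multiple of $I_p$ plus one spike, $A=I_p-h_1h_1^T$ and $h_1^T\mu_1=h_1^T\mu_2=0$. For these pairs, $\omega=\lambda_1/(n\Delta_A)$.
\end{theorem}

\subsection{A classifier attaining the lower bound}

Let $N=\lfloor n/3\rfloor$, $d_j=x_{1j}-x_{2j}$ and $\bar d=N^{-1}\sum_{j=N+1}^{2N}d_j$. For each $j=2N+1,\dots,3N$, keep one of $x_{1j}$ and $x_{2j}$ by a fair coin. List these points and $x_0$ in random order as $x_1',\dots,x_{N+1}'$. Form the $(N+1)\times N$ matrix
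\[
M=(d_j^Tx_i')_{i\le N+1,\ j\le N}.
\]
For $l\ge0$, let $\mathcal U_l\subset\R^{N+1}$ be spanned by the vector of ones, the vector $(\bar d^Tx_i')_i$ and the first $l$ left singular vectors of $M$ (all of them if $l>N$). With $\sgn(0)=1$, let
\begin{equation}\label{rule2}
V_l=\big\{y\in\{\pm1\}^{N+1}:\ y\mbox{ differs from }\sgn(v)\mbox{ in at most $l$ places for some }v\in\mathcal U_l\big\}.
\end{equation}
Join two elements of $V_l$ if they differ in one place, and orient the edges so that the largest out-degree is minimal. This uses neither the labels of the list nor the position of $x_0$. The two possible labels of $x_0$ give two label vectors. Take the least $l$ for which both lie in $V_l$, and choose the one to which their edge points.

The matrix $M$ is a variant of the cross data matrix of Yata and Aoshima (2010). Using inner products with a separate sample as features goes back to Balcan and Blum (2006). The last step is the one-inclusion rule of Haussler et al.\ (1994); see Long (1999) for an earlier version that allows errors.

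\begin{theorem}\label{upper}
For every pair with finite second moments, every $k\ge1$ and every $A$ as above, the classifier (\ref{rule2}) satisfies
\[
\bar e\le C\Big\{\varepsilon+\gamma+\frac kn+\min(\omega,1)^{2/3}\gamma^{1/3}\Big\}.
\]
\end{theorem}

Theorems \ref{lower} and \ref{upper} immediately give the following.

\begin{corollary}
Assume (B-iv) and $\max(\varepsilon_0,k/n)\le\gamma_0$. The minimax error over $\mathcal B$ is of order $\gamma_0+\min(\omega_0,1)^{2/3}\gamma_0^{1/3}$. It has the oracle order $\gamma_0$ if and only if $\min(\omega_0,1)=O(\gamma_0)$.
\end{corollary}

\begin{remark}
The ratio $\lambda_1/(n\Delta_A)$ in (C-viii) thus enters the minimax rate itself, although it need not vanish for consistency. The classifier (\ref{rule2}) has no tuning parameter. Both of our classifiers serve to show that the lower bounds are sharp, and we do not claim that they can be computed efficiently.
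\end{remark}

\section{Least favorable populations}

In this section, we give the two main constructions. Let $e_0,\dots,e_{p-1}$ be the standard basis. In both, $m=\tau\sum_{l=1}^q\pm e_l$ has independent fair signs, which are drawn once and are unknown to the classifier.

\subsection{A spike confounded with the label}

\begin{description}
\item[(S-i)] Fix $D<\infty$ and $F$. Let $q=p-k$, $\beta=D^{1/2}/(1+D)$ and $v=q^{1/4}e_0-\beta m$. The first $q+1$ coordinates of an observation with label $y$ are
\[
ym+fv+\xi,
\]
where $f$ is as in (\ref{lim}) and $\xi\sim N(0,I_{q+1})$ is independent of $f$. The other $k-1$ coordinates are independent $N(0,r(1+\|v\|^2))$, $r=2,\dots,k$.
\end{description}
For Theorem \ref{curve}(c) we take $f$ close to $yD^{1/2}$ for most individuals and close to $-yD^{1/2}$ for a small minority. This is a batch effect that nearly coincides with the label, as in the majority--minority model of Sagawa et al.\ (2020). The oracle removes the batch direction. Any other classifier must learn from the minority how to tell that direction from the class direction.

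\subsection{A spike carried by rare individuals}

\begin{description}
\item[(S-ii)] Let $q=p-1$, $\omega_1=\min(\omega_0,1)$ and
\[
u=\tfrac14\max\{\gamma_0,(\omega_1^2\gamma_0)^{1/3}\},\qquad\beta=u+\omega_1/8,\qquad\sigma^2=(n\gamma_0/q)^{1/2}.
\]
Take $\|m\|^2=1/(4\beta)$ and $v=\{4(1-\beta)\}^{-1/2}e_0$. For an observation $x$ with label $y$, let
\[
yx\sim\begin{cases}
\mbox{the point }v&\mbox{with probability }1-u-1/(4n),\\
N_p(m,\sigma^2I_p/u)&\mbox{with probability }u,\\
\mbox{the point }v+(n\omega_1/2)(m-v)&\mbox{with probability }1/(4n).
\end{cases}
\]
\end{description}
The second group holds all the non-spiked noise. Its squared signal-to-noise ratio loses a factor $u$ from its sample size and $u^2$ from its variance, which explains the cube root. The third group makes the means orthogonal to the spike, but it is often absent from the sample.

For example, take $\gamma_0=\varepsilon_0=1/n$, $\omega_0=1$ and $p=16n^2+1$. Then $\lambda_1\asymp n$ and $\Psi=1$ (see Section 6.4), so (M-i) and (\ref{align}) hold with $k=1$. The oracle has error $O(n^{-1})$, whereas every classifier has error at least $cn^{-1/3}$ for some $m$.

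\section{Proofs}

Matrix norms are operator norms unless marked $F$ (Frobenius), and $\TV$ is the total variation distance. For the standard inequalities used by name, see Devroye et al.\ (1996) and Boucheron et al.\ (2013).

\subsection{Proof of the lower bound in Theorem \ref{limit}}

\begin{lemma}\label{cube}
Let $m$ be uniform on $\{\pm\tau\}^q$. Observe finitely many vectors $a_jm+\xi_j$, where the $a_j$ are known and the $\xi_j$ are independent $N(0,I_q)$. Let $\nu=\sum a_j^2$, let $\hat m$ be the posterior mean, and let $P_a$ be the conditional law of a new vector $am+\xi_0$. Then
\begin{enumerate}
\item[(i)] $E\|\hat m\|^2\le q\nu\tau^4$ and $\Var(\|\hat m\|^2)\le q\tau^4$;
\item[(ii)] $\TV\{P_a,N(a\hat m,I_q)\}^2\le\exp(a^2\|\hat m\|^2)\{\exp(a^4q\tau^4/2)-1\}$;
\item[(iii)] $\TV(P_1,P_{-1})\le2^{1/2}\|\hat m\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_b$ be the equal mixture of $N(b,1)$ and $N(-b,1)$. For $U\sim L_b$ and $G\sim N(0,1)$,
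\begin{equation}\label{tanh}
E\tanh^2(bU)=e^{-b^2/2}E\{\sinh(bG)\tanh(bG)\}\le e^{-b^2/2}E\{bG\sinh(bG)\}=b^2.
\end{equation}
The coordinates of $\hat m$ are independent copies of $\tau\tanh(bU)$ with $b=\tau\nu^{1/2}$. This gives (i).

For (ii), let $m,m'$ be independent draws from the posterior, which is a product measure. The squared $L^2$ distance between the two densities relative to $N(0,I_q)$ is
\[
E\exp(a^2m^Tm')-2E\exp(a^2m^T\hat m)+\exp(a^2\|\hat m\|^2).
\]
The first expectation is at most $\exp(a^2\|\hat m\|^2+a^4q\tau^4/2)$ by Hoeffding's lemma. The second is at least $\exp(a^2\|\hat m\|^2)$ by Jensen's inequality.

For (iii), the density of $P_{\pm1}$ relative to $L_\tau^{\otimes q}$ is $\prod_l\{1\pm(\hat m_l/\tau)\tanh(\tau x_l)\}$. By (\ref{tanh}) and $\log(1+x)\le x$, its Kullback--Leibler divergence is at most $\|\hat m\|^2$. Apply Pinsker's inequality twice.
\end{proof}

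Consider (S-i) with $D\le D_0$. Then $\lambda_k=1+\|v\|^2\ge q^{1/2}$, $h_k=v/\|v\|$, $\Sigma_A=A$ and $\Psi=q$. Since $\mu=2m+2D^{1/2}v$, we have
\[
\Delta_A=4\|m\|^2/(1+\beta^2\|m\|^2q^{-1/2}).
\]
As $\delta=o(q^{1/2})$, for large $n$ we can choose $\tau$ so that $\Delta_A=2t\delta$. Then $\|m\|^2\sim t\delta/2$ and $q\tau^4\sim t^2/(2n)$. Also,
\[
\frac{\mu_A^T\Sigma_A\mu_A}{\delta^2}=\frac{2t}{\delta}=o(\eta_n),\qquad
\frac{(h_k^T\mu)^2}{4\lambda_k}=\frac{(D^{1/2}\|v\|-\beta\|m\|^2/\|v\|)^2}{1+\|v\|^2}\le D.
\]
The scores are independent. All are Gaussian except $(\|v\|z+h_k^T\xi)/\lambda_k^{1/2}$, whose fourth moment is at most $\kappa$. Hence the pair is in $\mathcal A_n$ for large $n$ and every $m$. These formulas also give (M-i) and (\ref{size}).

We bound the average error over $m$, after revealing $f$ for every observation including $x_0$. Given the $f$'s, only the $q$ coordinates supporting $m$ are informative, and they equal $(y-\beta f)m+\xi$. In each class, $E(y-\beta f)^2=1/(1+D)$. Apply Lemma \ref{cube} with $a_j=y_j-\beta f_j$. The law of large numbers and (i) give
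\[
\|\hat m\|^2\le t^2/(1+D)+o_P(1).
\]
By (ii) and dominated convergence, the Bayes error changes by $o(1)$ if the conditional law of the test vector is replaced by $N((y_0-\beta f_0)\hat m,I_q)$. After adding $\beta f_0\hat m$ and projecting on $\hat m$, this is the experiment (\ref{lim}) with $s=\|\hat m\|$. Since $B$ is continuous and nonincreasing in $s$, every classifier has average error at least $B(t(1+D)^{-1/2},D,F)-o(1)$. Take the supremum over $D$ and $F$. \qed

\subsection{Proof of the upper bound in Theorem \ref{limit}}

Take any sequence of pairs in $\mathcal A_n$, and write $D_n$ for its value of $D$. Translating the data only translates the sets (\ref{rule1}), so assume $\mu_1+\mu_2=0$. With $H=[h_1,\dots,h_k]$ and $\Lambda=\mbox{diag}(\lambda_1,\dots,\lambda_k)$, write
\[
x=y\mu/2+H\Lambda^{1/2}z+\xi,\qquad H^T\mu/2=D_n^{1/2}\Lambda^{1/2}u,
\]
where $z\in\R^k$, $\xi=A\xi$, and $u$ is a unit vector. By (A-i), a linear combination of the scores with variance 1 has fourth moment at most $\kappa$. Moreover, for $r,s\le k$ and independent $\xi,\xi'$,
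\begin{gather}
E(z_{(r)}\xi\xi^T)=0,\qquad E(z_{(r)}z_{(s)}\xi\xi^T)=1\{r=s\}\Sigma_A,\qquad E(\xi^T\xi')^4\le\kappa^2\Psi^2,\label{m1}\\
\Var(\|\xi\|^2)\le\kappa\Psi,\qquad\Var(\xi^T\Sigma_A\xi)\le\kappa\tr(\Sigma_A^4),\qquad\tr(\Sigma_A^4)\le\eta_n\Psi^2.\label{m2}
\end{gather}
Pass to a subsequence along which $D_n\to D\in[0,D_0]$ and the law of $u^Tz$ in class $y$ converges to some $F_y$. By the fourth moment bound, $F$ is admissible in (\ref{lim}).

In this subsection, $N\sim2n$ is the number of observations used for $\mathcal V$. Collect them in $X=\mu y^T/2+H\Lambda^{1/2}Z+\Xi$, where $y\in\{\pm1\}^N$. Let $P$ project onto the complement of the span of $y$ and the vector of ones. Let $\hat\Pi$ project onto the first $k$ eigenvectors of $PX^TXP$. Then $\mathcal V$ is spanned by $Xy$ and the range of $X\hat\Pi$.

\medskip\noindent\emph{Step 1: the eigenvectors.} We prove a subspace version of an estimate in Aoshima and Yata (2018). Let $W=\Xi^T\Xi-\tr(\Sigma_A)I_N$, with diagonal part $W_d$ and off-diagonal part $W_o$. From (\ref{m1}) and (\ref{m2}),
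\[
E\|W_d\|_F^2\le\kappa N\Psi,\qquad E\tr(W_o^4)\le N^4\tr(\Sigma_A^4)+2\kappa^2N^3\Psi^2,\qquad E\|W_oZ^T\|_F^2\le kN^2\Psi.
\]
Also $ZZ^T=N\{I_k+O_P(N^{-1/2})\}$ and $\|(I_N-P)Z^T\|=O_P(1)$. It follows that $\|W\|=o_P(N\Psi^{1/2})$ and $\|WU\|=O_P\{(N\Psi)^{1/2}\}$, where the columns of $U$ are an orthonormal basis of the range of $PZ^T$. Now
\[
PX^TXP-\tr(\Sigma_A)P=PZ^T\Lambda ZP+PWP.
\]
With probability tending to one, the first matrix on the right has $k$ nonzero eigenvalues, all at least $N\lambda_k/2$. The second has norm $o_P(N\lambda_k)$. Weyl's inequality and the Davis--Kahan $\sin\Theta$ theorem, with residual $PWU$, give
\[
\|(I_N-\hat\Pi)U\|=O_P\{\|WU\|/(N\lambda_k)\}=O_P(N^{-1/2}).
\]
Thus $\|\hat\Pi Z^T-Z^T\|=O_P(1)$, and $T=\hat\Pi Z^T(Z\hat\Pi Z^T)^{-1}$ satisfies
\begin{equation}\label{T}
ZT=I_k,\qquad y^TT=0,\qquad\|T-Z^T/N\|=O_P(N^{-1}).
\end{equation}

\noindent\emph{Step 2: two directions in $\mathcal V$.} We have $\|\Xi^T\mu_A\|=o_P(N^{1/2}\delta)$ by (B-iii), and
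\[
E\|\Xi^T\Sigma_A\Xi\|_F^2\le\kappa N\Psi^2+N^2\tr(\Sigma_A^4)=o(N^2\Psi^2).
\]
Let $a,a'\in\R^N$ be independent of $x_0$, with $\|a\|=O_P(N^{-1/2})$ and $\|a'\|=O_P(N^{-1})$. Conditioning on the training data, we obtain
\begin{equation}\label{rem}
x_0^T\Xi(a+a')=\xi_0^T\Xi a+o_P(\delta).
\end{equation}
Put $w_1=XT\Lambda^{-1}u=H\Lambda^{-1/2}u+\Xi T\Lambda^{-1}u$. By (\ref{m1}), $\xi_0^T\Xi Z^T/N=O_P(\delta)$. Hence (\ref{T}) and (\ref{rem}) give
\[
w_1^Tx_0=y_0D_n^{1/2}+u^Tz_0+O_P(\delta/\lambda_k),\qquad\delta/\lambda_k\to0.
\]
If $D=\infty$, the rule $\sgn(w_1^Tx_0)$ has error tending to zero. Suppose $D<\infty$, and put
\[
w_2=X\{y/N-T(D_n^{1/2}u+Zy/N)\},\qquad r_j=y_j-D_n^{1/2}u^Tz_j,\qquad v_j=\xi_j^T\xi_0/\Psi^{1/2}.
\]
By (\ref{T}), $w_2=\mu_A/2+\Xi(r/N+a')$ with $\|a'\|=O_P(N^{-1})$. Since $\mu_A^T\xi_0=o_P(\delta)$, (\ref{rem}) gives
\[
2w_2^Tx_0/\delta=y_0t+\{1+o(1)\}N^{-1/2}\sum_jr_jv_j+o_P(1).
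\]
Given $x_0$, the summands are independent and centered. By (\ref{m1}) and (\ref{m2}), their variance is $(1+D_n)\xi_0^T\Sigma_A\xi_0/\Psi=1+D+o_P(1)$. Note that $E(r_j^4)$ is bounded and that $E(v_j^2\mid x_j)\to1$ in $L^2$. For $b,\epsilon>0$, splitting according to whether $|r_j|>b$ gives
\[
E\big[r_j^2v_j^21\{|r_jv_j|>\epsilon N^{1/2}\}\big]\le E(r_j^4)/b^2+o(1)+b^4\kappa^2/(\epsilon^2N).
\]
Letting $n\to\infty$ and then $b\to\infty$ shows that the conditional Lindeberg condition holds in probability. Therefore, in each class,
\[
\big(w_1^Tx_0,\ 2(1+D)^{-1/2}w_2^Tx_0/\delta\big)
\]
converges in law to $(f,g)$ in (\ref{lim}) with $s=t(1+D)^{-1/2}$.

\medskip\noindent\emph{Step 3: selection.} The Bayes region for $(f,g)$ can be approximated by a finite union of rectangles whose boundaries are null under both limit laws. Thus the best union of sets (\ref{rule1}) has expected error at most $B(s,D,F)+o(1)$, or $o(1)$ if $D=\infty$. Given $\mathcal V$, these unions have VC dimension $O(\log n\log\log n)=o(n^{1/2})$. By the Vapnik--Chervonenkis inequality, selection adds $o(1)$ to the error. This proves the upper bound. The last assertion follows from $B(t,0,F)\le\Phi(-t)$. \qed

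\subsection{Proof of Theorem \ref{curve}}

Write $s=t(1+D)^{-1/2}$ and $\theta=E(y\mid f)$. Then $B(s,D,F)=E\,b(|\theta|)$, where $b(1)=0$ and
\begin{equation}\label{b}
b(x)=\frac{1+x}2\Phi(-s-\ell/s)+\frac{1-x}2\Phi(-s+\ell/s),\qquad\ell=\tanh^{-1}x.
\end{equation}

(a) Taking $D=0$ and $F_1=F_{-1}$ gives $R\ge\Phi(-t)$, with equality if $D_0=0$. Let $t\le1$, so that $s\le1$. Put $\psi(x)=\Phi(-s)-b(x)-x^2\varphi(s)/(1+s)$. Then $\psi(0)=\psi'(0)=0$, and $\psi(1)\ge0$ by the Mills ratio bound $\Phi(-s)\ge\varphi(s)/(1+s)$. Differentiation gives
\[
\psi''(x)/\varphi(s)=s^{-1}\exp\{3\log\cosh\ell-\ell^2/(2s^2)\}-2/(1+s).
\]
This is nonnegative at $x=0$, and the exponent is concave in $\ell^2$. So $\psi$ is convex on an initial interval and concave afterwards. It follows that $\psi\ge0$ on $[0,1]$.

Since $E(\theta f)=D^{1/2}$ and $E(f^2)=1+D$, Schwarz's inequality gives $E(\theta^2)\ge1-s^2/t^2$. Using $t+s\ge t^2(1+s)$, we obtain
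\[
B\le\Phi(-s)-\frac{t^2-s^2}{t^2(1+s)}\varphi(s)\le\Phi(-s)-(t-s)\varphi(s)\le\Phi(-t).
\]

(b) Use the Gaussian formula in Remark \ref{gauss} with $0<D<\min(D_0,t^2-1)$.

(c) Fix $\eta\in(0,1)$. For the lower bound, choose $D$ so that $s^2=2(1-\eta)\log t$, and let
\[
u=(1-\eta)\frac{\kappa-1}{16D^2},\qquad a_1=\frac{D^{1/2}}{1-2u},\qquad a_2=(1+D-a_1^2)^{1/2}.
\]
As $t\to\infty$, we have $a_1-D^{1/2}\to0$ and $a_2\to1$. Let $f=y\sigma_1(a_1+a_2\sigma_2)$, where $\sigma_1,\sigma_2$ are independent signs, $P(\sigma_1=-1)=u$, and $\sigma_2$ is fair. Given $y$, the variable $f-yD^{1/2}$ has mean 0 and variance 1. Its fourth moment tends to $1+(1-\eta)(\kappa-1)<\kappa$. Here $|\theta|=1-2u$, so $\ell\sim2\log t$ and $\ell/s-s\to\infty$. From (\ref{b}),
\[
B\ge u\,\Phi(\ell/s-s)\sim(1-\eta)^3(\kappa-1)(\log t)^2/(4t^4).
\]

For the upper bound, let $a=(8\log t)^{1/2}$. If $s\ge a$, then $B\le\Phi(-a)\le t^{-4}$. Otherwise $D^{-1}\sim s^2/t^2$ uniformly in $s$. Predict $y$ by the sign of
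\[
g+(a-s)\sgn(f)\,1\{|f|>(1-\eta)D^{1/2}\}.
\]
In either class, the error is at most
\[
\Phi(-a)+P(|z|\ge\eta D^{1/2})\Phi(-s)+P\{|z|\ge(2-\eta)D^{1/2}\}\Phi(a-2s).
\]
For $x>1$ we have $P(|z|\ge x)\le(\kappa-1)/(x^2-1)^2$. The first two terms are thus $O(t^{-4})$, because $s^4\Phi(-s)$ is bounded. Splitting at $s=a/2+a^{1/2}$ shows that $\sup_{s\le a}s^4\Phi(a-2s)\le\{1+o(1)\}(a/2)^4$. The third term is therefore at most
\[
\{1+o(1)\}\frac{4(\kappa-1)(\log t)^2}{(2-\eta)^4t^4}.
\]
Let $\eta\to0$ in both bounds. \qed

\subsection{Proof of Theorem \ref{lower}}

It suffices to force each term separately.

\medskip\noindent\emph{The second and fourth terms.} Consider (S-ii). We have $\beta\le3/8$, and $\sigma^2\le\varepsilon_0/4$ by (B-iv). The mean of $yx$ is $(1-\beta)v+\beta m$. It is orthogonal to $m-v$ and has squared norm $1/4$. The common covariance matrix is
\[
\sigma^2I_p+(u+n\omega_1^2/16-\beta^2)(m-v)(m-v)^T,
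\]
where the coefficient is a variance and is positive. So $h_1$ is parallel to $m-v$, and $\Delta_A=1$, $\gamma=\gamma_0$ and $\varepsilon=\sigma^2$. Since $\|m-v\|^2=1/\{4\beta(1-\beta)\}\le1/(2\beta)$ and $n\omega_1\ge1$,
\[
\lambda_1\le1/4+1/2+n\omega_1/4\le n\omega_1.
\]
Hence the pair is in $\mathcal B$.

Reveal the group of every observation. With probability at least $1/2$, no training point is in the third group. Given this, the number $\nu$ of training points in the second group has mean at most $8nu/3$, and only these points carry information on $m$. After multiplying them by $u^{1/2}/\sigma$, Lemma \ref{cube}(i) gives
\[
E\|\hat m\|^2\le\frac{E(\nu)u^2}{16\beta^2q\sigma^4}\le\frac{u^3}{6\beta^2\gamma_0}\le\frac16.
\]
The last inequality follows from $\beta\ge u$ if $u=\gamma_0/4$, and from $\beta\ge\omega_1/8$ otherwise. The test point is in the second group with probability $u$. By Lemma \ref{cube}(iii), the average error is at least $(u/4)(1-3^{-1/2})\ge u/10$.

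\medskip\noindent\emph{The third term.} We adapt the usual argument by unseen points. Let $\sigma_1,\dots,\sigma_k$ be independent fair signs and $v_j=(8n)^{1/2}\sigma_je_j-e_0$. Let $yx=e_0+v_j$ with probability $1/(8n)$ for each $j$, and $yx=e_0$ otherwise. Let $\ker A$ be the span of the $v_j$. Then $\gamma=\varepsilon=0$ and $\Delta_A=4/\{1+k/(8n)\}\ge32/9$. Also $\tr(\Sigma)\le9k/8$ and
\[
\|(I_p-A)\mu\|^2\le8\Big\{\frac k{8n}+\frac{8nk+k^2}{64n^2}\Big\}\le\frac{17k}{8n},
\]
so that $\omega\le k/n$. Each $\sigma_j$ is unseen in the training data with probability at least $3/4$. A test point of an unseen type is misclassified with probability $1/2$. The average error is therefore at least $3k/(64n)$.

\medskip\noindent\emph{The first term.} Let $yx=0$ with probability $\varepsilon_0/2$, and $yx=e_0$ otherwise. With $A=I_p$, we have $\omega=0$, $\varepsilon\le\varepsilon_0/4$ and $\gamma=\varepsilon^2/n\le\gamma_0$. The Bayes error is $\varepsilon_0/4$. \qed

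\subsection{Proof of Theorem \ref{upper}}

Give $x_0$ a fair label. The labeled points $(x_i',y_i')$ are then i.i.d., and the position of $x_0$ is uniform and independent of them. Let $l_*$ be the least $l$ with $y'\in V_l$.

\begin{lemma}\label{oig}
It holds that $\bar e\le\{20E(l_*)+50\}/(N+1)$.
\end{lemma}

\begin{proof}
We use the following result of Haussler et al.\ (1994): the subgraph of the discrete cube induced by a set of VC dimension $d$ has an orientation with all out-degrees at most $d$.

The sign patterns of $\mathcal U_l$ have VC dimension at most $l+2$. By Sauer's lemma, on any $10(l+2)$ coordinates $V_l$ has at most $(10e)^{2(l+2)}<2^{10(l+2)}$ patterns. So its out-degrees are at most $10(l+2)$. The sets $V_l$ increase with $l$, and every neighbor of $y'$ lies in $V_{l_*+1}$. An error therefore corresponds to an edge leaving $y'$ in $V_{l_*}$ or $V_{l_*+1}$. There are at most $20l_*+50$ such edges.
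\end{proof}

\begin{lemma}\label{key}
Condition on $\bar d$. Let $w_1$ be a multiple of $\bar d$, let $w_0\in\ker A+\R\mu$, and put $\varrho=P\{|(w_1+w_0)^Td_1-7|>1/2\}$. Then
\[
E(l_*)/N\le C\{\varrho+k/N+(\Psi\|w_0\|^4/N)^{1/3}\}.
\]
\end{lemma}

\begin{proof}
Let $K=\lfloor(N^2\Psi\|w_0\|^4)^{1/3}\rfloor+1$. We can choose $\rho>0$ with
\begin{equation}\label{rho}
\rho\|w_0\|^2\le2K\qquad\mbox{and}\qquad N\Psi/\rho^2\le K/N.
\end{equation}
Let $L$ be the span of $\ker A$, $\mu$ and the first $\min(K,p)$ eigenvectors of $\Sigma_A$. Let $Q$ project onto $L^\perp$, and put $\Gamma=Q\Sigma Q$ and $\bar\mu=(\mu_1+\mu_2)/2$. Then
\[
\dim L\le k+K+1,\qquad\tr(\Gamma^2)\le\Psi,\qquad\|\Gamma\|^2\le\Psi/K.
\]
The vectors $Qd_j$ and $Q(x_i'-\bar\mu)$ are centered, with covariance matrices $2\Gamma$ and $\Gamma$.

\medskip\noindent\emph{Step 1: bounded weights.} Call $j\le N$ good if $|(w_1+w_0)^Td_j-7|\le1/2$. Let $w$ be the unique minimizer in $L$ of
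\[
\sum_{j\ \mathrm{good}}\big(|(w_1+w)^Td_j-7|-1\big)_++\rho\|w\|^2/2.
\]
Put $g=w_1+w$ and $r_j=7-g^Td_j$. The optimality condition is
\[
\rho w=\sum_j\alpha_j(I_p-Q)d_j.
\]
Here $\alpha_j=0$ if $j$ is not good or $|r_j|<1$. For the other $j$, we have $\alpha_j=\sgn(r_j)$ if $|r_j|>1$, and $\alpha_j\in\sgn(r_j)[0,1]$ if $|r_j|=1$. In all cases $\alpha_j(w_0-w)^Td_j\ge|\alpha_j|/2$. Summing over $j$ gives
\begin{equation}\label{alpha}
\max_j|\alpha_j|\le1,\qquad\sum_j|\alpha_j|\le2\rho w^T(w_0-w)\le\rho\|w_0\|^2/2\le K.
\end{equation}

We now use the leave-one-out argument for support vectors (Vapnik, 1998). The admissible $\alpha$ form a compact polytope. At an extreme point, at most $\dim L$ coordinates have $0<|\alpha_j|<1$, so at most $\dim L+K$ are nonzero. If $j$ is good and $\alpha_j=0$, then $|r_j|\le1$ and deleting $d_j$ leaves $w$ unchanged. Apply this to $N+1$ independent differences. For a new difference $d$ and $\varrho_g=P(|g^Td-7|>1\mid g)$, exchangeability gives
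\[
E(\varrho_g)\le\varrho+(\dim L+K)/(N+1).
\]
Given $g$, let $b_i$ be a median of $g^Tx$ under $\pi_i$. The two terms of $d$ are independent, so
\[
\pi_1(g^Tx<b_2+6)\le2\varrho_g,\qquad\pi_2(g^Tx>b_1-6)\le2\varrho_g,
\]
and $b_1-b_2\le8$ if $\varrho_g<1/4$. With $b=b_2+4$, we conclude that
\begin{equation}\label{margin}
P\{y_i'(g^Tx_i'-b)<2\}\le4E(\varrho_g)\le C\{\varrho+(k+K)/N\}.
\end{equation}

\noindent\emph{Step 2: the noise outside $L$.} Put
\[
\epsilon_i=\rho^{-1}\sum_j\alpha_jd_j^TQ(x_i'-\bar\mu),\qquad\zeta_j=\Gamma^{1/2}Qd_j.
\]
Then $E(\epsilon_i^2)=\rho^{-2}E\|\sum_j\alpha_j\zeta_j\|^2$. This vanishes if $\Psi=0$. Otherwise let $\theta=(N\Psi)^{1/2}/K$. By (\ref{alpha}),
\[
\Big\|\sum_j\alpha_j\zeta_j\Big\|\le\theta K+S,\qquad S=\sup_{\|a\|\le1}\sum_j(|a^T\zeta_j|-\theta)_+.
\]
Note that $E\|\zeta_j\|^2\le2\Psi$, $E(a^T\zeta_j)^2\le2\Psi/K$ and $(|x|-\theta)_+\le x^2/(4\theta)$. Symmetrization and contraction give
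\[
E(S)\le N\Psi/(2K\theta)+2(2N\Psi)^{1/2}.
\]
The Efron--Stein inequality gives $\Var(S)\le2N\Psi$. Hence, by (\ref{rho}),
\begin{equation}\label{noise}
E(\epsilon_i^2)\le21N\Psi/\rho^2\le21K/N.
\end{equation}

\noindent\emph{Step 3: the singular vectors.} Let $v_i=g^Tx_i'-b+\epsilon_i$. Then $v-M\alpha/\rho\in\mathcal U_0$. Let $M'=(d_j^TQ(x_i'-\bar\mu))_{i,j}$. The matrix $M-M'$ has rank at most $\dim L+1$. For $l=k+2K+2$, Weyl's inequality shows that the $(l+1)$-th singular value of $M$ is at most $\|M'\|_F/K^{1/2}$. Since $\|\alpha\|^2\le K$, the projection $v'$ of $v$ on $\mathcal U_l$ satisfies
\begin{equation}\label{svd}
E\|v-v'\|^2\le E\|M'\|_F^2/\rho^2\le2N(N+1)\Psi/\rho^2\le4K.
\end{equation}
If $y_i'(g^Tx_i'-b)\ge2$, $|\epsilon_i|<1$ and $|v_i-v_i'|<1$, then $\sgn(v_i')=y_i'$. Therefore
\[
l_*\le l+\#\{i:\ y_i'(g^Tx_i'-b)<2\}+\sum_i\epsilon_i^2+\|v-v'\|^2.
\]
By (\ref{margin}) to (\ref{svd}), $E(l_*)\le C(N\varrho+k+K)$. This proves the lemma.
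\end{proof}

We apply the two lemmas twice. First take $w_1=0$ and $w_0=7\mu_A/\Delta_A$. Chebyshev's inequality gives $\varrho\le C\varepsilon$, so
\[
\bar e\le C(\varepsilon+k/n+\gamma^{1/3}).
\]
Next take $w_1=7\bar d/\Delta_A$ and $w_0=-7(I_p-A)\bar d/\Delta_A$. Since
\[
E(\bar d^TAd_1-\Delta_A)^2=2(1+1/N)\mu_A^T\Sigma_A\mu_A+4\Psi/N,
\]
we have $E(\varrho)\le C(\varepsilon+\gamma)$. Also $E\|w_0\|^2\le C\omega/\Delta_A$, and $E\|w_0\|^{4/3}\le(E\|w_0\|^2)^{2/3}$ by Jensen's inequality. Hence
\[
\bar e\le C(\varepsilon+\gamma+k/n+\omega^{2/3}\gamma^{1/3}).
\]
The smaller of the two bounds gives the theorem. \qed

\end{document}
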